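\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\XS}{\mathcal{X}_S}
\newcommand{\XN}{\mathcal{X}_N}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\YP}{\mathcal{Y}_P}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\hp}{\hat{\mathbf{p}}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\hr}{\hat{\mathbf{r}}}
\newcommand{\pU}{\mathbf{p}_{U_N}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}~~}

\title{A Tangent-Line Proof of the Utility Guarantees of\\ Utility-Optimized Local Differential Privacy Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ULDP (Utility-optimized Local Differential Privacy) protects a designated set of sensitive values and allows the other values to be disclosed. Murakami and Kawamoto introduced two ULDP mechanisms, the uRR and the uRAP, and determined their worst-case asymptotic $l_1$ losses in distribution estimation. Their analysis consists of three separate maximizations and two monotonicity lemmas.

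We replace all five by one tangent-line inequality, which shows that a distribution is a worst case whenever it is supported on the symbols that are reported least often. The proof recovers the exact constants, removes the assumption that at most half of the symbols are sensitive, and covers every privacy budget. We also give short proofs of the matching lower bound and of the error bound for personalized mechanisms.
\end{abstract}

\section{Introduction}

Under LDP (Local Differential Privacy) \cite{DJW}, users randomize their own data, so that a collector can learn population statistics without being trusted. The price is high when the alphabet is large, since every symbol must be confusable with every other. Often only a few symbols need this protection: a city map may have hundreds of regions and a handful of clinics.

Murakami and Kawamoto \cite{MK} formalized this situation as ULDP and designed two mechanisms for it, the uRR (utility-optimized Randomized Response) and the uRAP (utility-optimized RAPPOR). Their main result \cite[Propositions~4--8]{MK} gives the asymptotic $l_1$ loss of each mechanism, the distribution that maximizes it, and the maximum. The advertised gains over LDP are read off from these formulas. They also bound the loss when users choose their own sensitive values \cite[Theorem~1]{MK}. This paper gives short proofs of both results.

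\head{Related work.}
Kairouz \emph{et al.} \cite{KBR} found the losses of the ordinary RR and of RAPPOR \cite{EPK}. All symbols play the same role there, and the uniform distribution is the worst case. The additional difficulty under ULDP is to decide how the worst case splits its mass between two kinds of symbols. Acharya \emph{et al.} \cite{ABKRS} determined the order of the sample complexity in the closely related high-low model, using a different mechanism. Yoon \emph{et al.} \cite{YPNL} determined the optimal asymptotic squared error under ULDP through a saddle-point problem. For the exact $l_1$ constants of the uRR and uRAP, the only earlier derivation we know is that of \cite{MK}.

Our tools are standard. The normal approximation is the one in \cite{KBR,MK}. Treating a report as the set of symbols it supports follows Wang \emph{et al.} \cite{WBLJ}. The tangent-line inequality is the first-order optimality condition behind water-filling \cite{BV}. The closest precursor of our argument is the observation, in the proof of \cite[Proposition~6]{MK}, that for large $\epsilon$ the worst case of the uRR has a uniform output.

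\head{Our contributions.}
\begin{itemize}
\item We prove the utility guarantees of both mechanisms by a single argument (Theorem~\ref{thm:main}). The key point is that the scale factors of the estimator cancel in the derivative of the loss. The derivative therefore depends only on how often a symbol is reported, whether the symbol is sensitive or not.
\item The same argument gives more than \cite[Propositions~4--8]{MK}. It needs no restriction on the number of sensitive symbols, and it finds the worst case of the uRAP for all $\epsilon>0$.
\item We derive the bound for personalized mechanisms from one identity (Theorem~\ref{thm:pum}). We also show that this bound needs absolute values when the estimates can be negative.
\end{itemize}
The appendices contain complete proofs, including the privacy guarantee, the lower bound, and the $l_2$ loss. They use nothing deeper than the central limit theorem, and no result of \cite{MK}.

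\head{Cautions and limitations.}
As in \cite{MK}, the exact $l_1$ constants concern the empirical estimator as the number of users tends to infinity. The new argument is the maximization in Theorem~\ref{thm:main}. The proof of Theorem~\ref{thm:pum} condenses the original one and rests on the same idea. The lower bound is known \cite{DJW,MK}, and we prove it so that order optimality does not depend on a citation.

\section{Preliminaries}

\subsection{Notations}

The alphabet $\X$ is the disjoint union of a sensitive part $\XS$ and a non-sensitive part $\XN$. We write $s=|\XS|$, $t=|\XN|$, and $k=s+t\ge2$. Terms with a factor $s$ are omitted when $s=0$. The uniform distribution on $\XN$ is $\pU$. Each of $n$ users independently draws a symbol from a distribution $\p$, passes it through a mechanism $\Q$, and sends the resulting report. The finite set $\Y$ consists of the reports that have positive probability under some input. Throughout, $\epsilon>0$.

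\subsection{Privacy and Utility Measures}

\begin{definition}[ULDP \cite{MK}]
Let $\YP\subseteq\Y$. A mechanism $\Q$ provides $(\XS,\YP,\epsilon)$-ULDP if each report outside $\YP$ can come from only one input, that input is non-sensitive, and $\Q(y|x)\le e^\epsilon\Q(y|x')$ for all $x,x'\in\X$ and $y\in\YP$.
\end{definition}

The losses of an estimate $\hp$ are $l_1(\hp,\p)=\sum_x|\hp(x)-\p(x)|$ and $l_2^2(\hp,\p)=\sum_x(\hp(x)-\p(x))^2$.

\subsection{Obfuscation Mechanisms}

We describe both mechanisms of \cite{MK} as reporting a subset $Y$ of $\X$.

\head{uRR.}
On input $x$, the report is $\{x\}$ with probability $\frac{e^\epsilon-1}{s+e^\epsilon-1}$. Otherwise it is a uniformly random singleton in $\XS$.

\head{uRAP.}
Given the input, symbols are placed in the report independently. A sensitive symbol is included with probability $\frac{e^{\epsilon/2}}{e^{\epsilon/2}+1}$ if it is the input, and with probability $\frac1{e^{\epsilon/2}+1}$ otherwise. A non-sensitive symbol is included with probability $1-e^{-\epsilon/2}$ if it is the input, and never otherwise.

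\smallskip
For $t=0$ these are the ordinary RR and RAPPOR. For $s=0$ the uRR is the non-private mechanism.

\begin{proposition}[\cite{MK}]\label{prop:priv}
Both mechanisms provide $(\XS,\YP,\epsilon)$-ULDP with $\YP=\{y\in\Y: y\subseteq\XS\}$.
\end{proposition}

\subsection{Distribution Estimation Method}

Under either mechanism, the probability that a symbol $x$ appears in a report is
\begin{equation}\label{eq:m}
m_x(\p)=\frac{\p(x)+a_x}{v_x},\qquad
(a_x,v_x)=\begin{cases}(a,v_S)&\text{(if $x\in\XS$)}\\ (0,v_N)&\text{(if $x\in\XN$)},\end{cases}
\end{equation}
with the following parameters:
\[
\begin{array}{l|ccc}
 & a & v_S & v_N\\ \hline
\text{uRR} & 1/(e^\epsilon-1) & 1+sa & 1+sa\\
\text{uRAP} & 1/(e^{\epsilon/2}-1) & 1+2a & 1+a
\end{array}
\]
Note that $v_x\ge1+a_x$ for every $x\in\X$. Let $\hat m_x$ be the fraction of the $n$ reports that contain $x$. The \emph{empirical estimate} inverts \eqref{eq:m}; i.e., $\hp(x)=v_x\hat m_x-a_x$.

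\section{Utility-Optimized Mechanisms}

\subsection{Utility Analysis in the General Case}

Let $g(m)=\sqrt{m(1-m)}$, and define
\[
L(\p)=\sum_{x\in\X}v_x\,g(m_x(\p))=\sum_{x\in\X}\sqrt{(\p(x)+a_x)(v_x-a_x-\p(x))},
\qquad W=\max_{\p}L(\p).
\]

\begin{theorem}[$l_1$ loss of the uRR and uRAP]\label{thm:main}
For either mechanism, the empirical estimate has the following properties.
\begin{enumerate}
\item[(i)] For every $\p$, the quantity $\sqrt n\,\E[l_1(\hp,\p)]$ is at most $L(\p)$ and tends to $\sqrt{2/\pi}\,L(\p)$ as $n\to\infty$.
\item[(ii)] If $v_S\le atv_N$, then $\pU$ maximizes $L$, and $W=s\sqrt{a(v_S-a)}+\sqrt{tv_N-1}$.
\item[(iii)] If $v_S\ge atv_N$, put $V=sv_S+tv_N$ and $\mu=(1+sa)/V$. Then $\p^*(x)=v_x\mu-a_x$ is a distribution that maximizes $L$, and $W=Vg(\mu)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The statements of \cite{MK} are obtained by substituting the parameters. Part (i) gives Propositions~4 and~7 there, and the other two parts read as follows.

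\head{uRR in the general case.}
Here $v_S/(av_N)=e^\epsilon-1$ and $\mu=1/k$, so
\begin{equation}\label{eq:rr}
W=\begin{cases}
\dfrac{s\sqrt{s+e^\epsilon-2}}{e^\epsilon-1}+\sqrt{\dfrac{st}{e^\epsilon-1}+t-1}&\text{(if $\epsilon\le\ln(t+1)$)}\\[2ex]
\dfrac{s+e^\epsilon-1}{e^\epsilon-1}\sqrt{k-1}&\text{(if $\epsilon\ge\ln(t+1)$)}.
\end{cases}
\end{equation}
In the second case $\p^*$ equals $(1-ta)/k$ on $\XS$ and $(1+sa)/k$ on $\XN$. These are Propositions~5 and~6 of \cite{MK}, without the hypothesis $s\le t$ of the former.

\head{uRAP in the general case.}
Here $v_S/(av_N)=2\sinh(\epsilon/2)$, so
\begin{equation}\label{eq:rap}
W=\begin{cases}
\dfrac{s\,e^{\epsilon/4}}{e^{\epsilon/2}-1}+\sqrt{\dfrac{t\,e^{\epsilon/2}}{e^{\epsilon/2}-1}-1}&\text{(if $2\sinh(\epsilon/2)\le t$)}\\[2ex]
\sqrt{(1+sa)(k(1+a)-1)}&\text{(if $2\sinh(\epsilon/2)\ge t$)}.
\end{cases}
\end{equation}
Proposition~8 of \cite{MK} asserts the first formula when $s\le t$ and $\epsilon<2\ln(t/2+1)$. That range lies within our first case, since it gives $2\sinh(\epsilon/2)\le2(e^{\epsilon/2}-1)<t$.

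\subsection{Utility Analysis in the Two Privacy Regimes}

\head{High privacy regime.}
Fix $s\ge1$ and $t\ge0$, and let $\epsilon\to0$. By \eqref{eq:rr} and \eqref{eq:rap},
\[
\epsilon W\to s\sqrt{s-1}\quad\text{(uRR)},\qquad\qquad \epsilon W\to2s\quad\text{(uRAP)}.
\]
The ordinary RR and RAPPOR have the same limits with $k$ in place of $s$. The next bound shows that the order attained by the uRAP cannot be improved.

\begin{proposition}[Lower bound; cf.~\cite{DJW,MK}]\label{prop:lb}
Let $s\ge2$, $d=\lfloor s/2\rfloor$, and $\delta=\min\bigl\{1,\frac{d}{(e^\epsilon-1)\sqrt{2n}}\bigr\}$. For every $(\XS,\YP,\epsilon)$-ULDP mechanism and every estimator, some $\p$ satisfies
\[
\E[l_1(\hp,\p)]\ge\delta/2,\qquad \E[l_2^2(\hp,\p)]\ge\delta^2/(8d).
\]
\end{proposition}

For $\epsilon\le1$ and $n\ge s^2/\epsilon^2$, the first bound is at least $s/(17\epsilon\sqrt n)$, because $d\ge s/3$ and $e^\epsilon-1\le2\epsilon$. Once $\epsilon$ is small enough in terms of $s$ and $t$, Theorem~\ref{thm:main} bounds the expected $l_1$ loss of the uRAP by $3s/(\epsilon\sqrt n)$ for all $\p$ and $n$.

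\head{Low privacy regime.}
Let $\epsilon=\ln k$. The non-private mechanism has $W=\sqrt{k-1}$. By \eqref{eq:rr}, the uRR has
\[
W=\Bigl(1+\frac s{k-1}\Bigr)\sqrt{k-1}.
\]
By \eqref{eq:rap}, as soon as $t\ge\sqrt k$, the uRAP has
\[
W=\frac{s\,k^{1/4}}{\sqrt k-1}+\sqrt{\frac{t\sqrt k}{\sqrt k-1}-1}.
\]
As $k\to\infty$, the ratio to the non-private value thus tends to $1$ if $s=o(k)$ for the uRR, and if $s=o(k^{3/4})$ for the uRAP.

\section{Personalized ULDP Mechanisms}

\subsection{Distribution Estimation}

In the PUM (Personalized ULDP Mechanism) of \cite{MK}, user $i$ first applies a secret map $f^{(i)}$. It replaces each of her own sensitive symbols by one of the tags $\bot_1,\dots,\bot_\kappa$ and fixes all other symbols. A common ULDP mechanism, for which the tags are sensitive, is then applied on $\mathcal Z=\X\cup\{\bot_1,\dots,\bot_\kappa\}$.

Let $I$ be a uniformly random user, let $X\sim\p$ be independent of $I$, and put $Z=f^{(I)}(X)$. Let $\br$ be the law of $Z$. Let $\pi_j$ be the law of $X$ given $Z=\bot_j$, or an arbitrary distribution if $\br(\bot_j)=0$. From an estimate $\hr$ of $\br$ and background estimates $\hat\pi_j$ of $\pi_j$, the collector forms
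\begin{equation}\label{eq:pum}
\hp(x)=\hr(x)+\sum_{j=1}^\kappa\hr(\bot_j)\,\hat\pi_j(x)\qquad(x\in\X).
\end{equation}

\subsection{Utility Analysis}

\begin{theorem}[$l_1$ loss of the PUM]\label{thm:pum}
For all real vectors $\hr$ and $\hat\pi_1,\dots,\hat\pi_\kappa$,
\[
l_1(\hp,\p)\le l_1(\hr,\br)+\sum_{j=1}^\kappa|\hr(\bot_j)|\;l_1(\hat\pi_j,\pi_j).
\]
\end{theorem}

When all $\hr(\bot_j)\ge0$, this is exactly \cite[Theorem~1]{MK}, whose proof uses that sign condition tacitly.

\head{Remark.}
The absolute values cannot be dropped in general. Take $\X=\{1,2,3\}$, $\XS=\emptyset$, $\kappa=1$, and $\p=(\frac12,\frac12,0)$. Let every user tag only the symbol $1$, and let $\hat\pi_1$ be the point mass at $3$. Under the uRR with $\epsilon=\ln2$, all reports equal $\{2\}$ with positive probability. The empirical estimate then has $\hr(2)=2$ and $\hr(\bot_1)=-1$, so $\hp=(0,2,-1)$. Its loss is $3$, whereas the right-hand side without absolute values is $3-2=1$.

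\section{Discussions}

\head{On the comparison with the original proof.}
For each mechanism, \cite[Appendix~D]{MK} first uses the Cauchy--Schwarz inequality to pass to distributions that are constant on $\XS$ and on $\XN$. This leaves a function $F(w)=\sqrt{A(w)}+\sqrt{B(w)}$ of the sensitive mass $w$, where $A$ and $B$ are quadratics that depend on the mechanism. One lemma per mechanism then states that $F$ is decreasing. A third argument treats the uRR for large $\epsilon$. Our proof needs neither the reduction nor the lemmas. Inequality \eqref{eq:tangent} handles all cases, and the threshold on $\epsilon$ comes from comparing the two probabilities $a/v_S$ and $1/(tv_N)$.

\head{On the monotonicity lemmas.}
Avoiding these lemmas also avoids a gap. Their proofs in the arXiv version of \cite{MK} use the estimate
\[
\frac{A'}{2\sqrt A}+\frac{B'}{2\sqrt B}\le\frac{A'+B'}{2\min\{\sqrt A,\sqrt B\}},
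\]
which can fail when $B'<0$. For the uRR with $s=1$, $t=3$, $e^\epsilon=2$, and $w=0$, one has $(A,A',B,B')=(1,0,5,-4)$, and the estimate reads $-2/\sqrt5\le-2$. Theorem~\ref{thm:main} confirms that the propositions derived from the lemmas are nevertheless correct.

\section{Conclusion}

For both the uRR and the uRAP, the worst-case distribution places its mass on the symbols that are reported least often. One tangent-line inequality proves this, and it yields the exact worst-case asymptotic $l_1$ loss for every sensitive set and every privacy budget.

\appendix

\section{$l_1$ Loss of the Utility-Optimized Mechanisms}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The count $n\hat m_x$ is binomial with parameters $n$ and $m_x(\p)$. Hence $T_n=\sqrt n\,(\hp(x)-\p(x))$ has mean $0$ and standard deviation $\sigma=v_x\,g(m_x(\p))$ for every $n$. In particular $\E|T_n|\le\sigma$, and the $T_n$ are uniformly integrable. The central limit theorem then gives $\E|T_n|\to\sqrt{2/\pi}\,\sigma$. Now sum over $x$.

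\smallskip
(ii) and (iii). Suppose that a distribution $\q$ and a number $\lambda>0$ satisfy
\begin{equation}\label{eq:level}
\lambda\le m_x(\q)<1\ \text{ for all $x$},\qquad m_x(\q)=\lambda\ \text{ whenever $\q(x)>0$}.
\end{equation}
The graph of $g$ is an upper semicircle, so it lies below its tangents and $g'$ is decreasing. By \eqref{eq:m}, $v_x\,(m_x(\p)-m_x(\q))=\p(x)-\q(x)$. Thus, for every distribution $\p$,
\begin{equation}\label{eq:tangent}
L(\p)-L(\q)\;\le\;\sum_x g'(m_x(\q))\,\p(x)-\sum_x g'(m_x(\q))\,\q(x)\;\le\;g'(\lambda)-g'(\lambda)=0 .
\end{equation}
It remains to check \eqref{eq:level} for the two candidates.

In (ii), $m_x(\pU)$ equals $\lambda=1/(tv_N)$ on $\XN$ and $a/v_S$ on $\XS$, and the hypothesis says precisely that $\lambda\le a/v_S$. These values are below $1$: we have $a/v_S<1$ if $s\ge1$, and $\lambda\le1/k$ if $s=0$.

In (iii), the entries of $\p^*$ sum to $V\mu-sa=1$, and they are non-negative because $v_S\mu-a=(v_S-atv_N)/V\ge0$. Moreover $m_x(\p^*)=\mu$ for all $x$, and $\mu<1$ because $V\ge k+sa$. So $\lambda=\mu$ works.

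Evaluating $L$ at $\pU$ and at $\p^*$ gives the stated values of $W$.
\end{proof}

\section{Utility Analysis of PUMs}

\begin{proof}[Proof of Theorem~\ref{thm:pum}]
Let $K$ be the $\mathcal Z\times\X$ matrix whose row $x\in\X$ is the point mass at $x$ and whose row $\bot_j$ is $\pi_j$. The law of total probability gives $\p=\br K$, so by \eqref{eq:pum},
\[
\hp-\p=(\hr-\br)K+\sum_{j=1}^\kappa\hr(\bot_j)\,(\hat\pi_j-\pi_j).
\]
Every row of $K$ has $l_1$ norm $1$, and the triangle inequality gives the claim.
\end{proof}

\section{Properties of ULDP}

\subsection{ULDP of the uRR and uRAP}

\begin{proof}[Proof of Proposition~\ref{prop:priv}]
A report outside $\YP$ contains a non-sensitive symbol, which must be the input. Now let $y\in\YP$. For the uRR, $(s+e^\epsilon-1)\,\Q(y|x)$ equals $e^\epsilon$ if $x\in y$ and $1$ otherwise. For the uRAP, let $w(y)$ be the probability of obtaining $y$ by including each sensitive symbol independently with probability $1/(e^{\epsilon/2}+1)$. Then $\Q(y|x)/w(y)$ equals $e^{\epsilon/2}$ if $x\in y$ and $e^{-\epsilon/2}$ otherwise. In both cases the ratio between two inputs is at most $e^\epsilon$.
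\end{proof}

\subsection{Lower Bounds on the $l_1$ and $l_2$ Losses}

\begin{proof}[Proof of Proposition~\ref{prop:lb}]
We use Assouad's hypercube argument \cite{Assouad}. Choose $d$ disjoint pairs $\{x_j^+,x_j^-\}$ in $\XS$. For $\omega\in\{\pm1\}^d$, let $\p_\omega(x_j^\pm)=(1\pm\delta\omega_j)/(2d)$, and let $\p_\omega$ vanish elsewhere. Let $M_\omega$ be the law of one report under $\p_\omega$.

Sensitive inputs produce only reports in $\YP$. Hence, for each $y$, the numbers $\Q(y|x)$ with $x\in\XS$ are within a factor $e^\epsilon$ of one another, and $M_\omega(y)$ is at least their minimum. If $\omega'$ differs from $\omega$ only in coordinate $j$, then
\[
|M_{\omega'}(y)-M_\omega(y)|=\frac\delta d\,\bigl|\Q(y|x_j^+)-\Q(y|x_j^-)\bigr|
\le\frac{\delta(e^\epsilon-1)}d\,M_\omega(y)\le\frac{M_\omega(y)}{\sqrt{2n}}.
\]
So the likelihood ratio $R=M_{\omega'}^{\otimes n}/M_\omega^{\otimes n}$ satisfies $\E_\omega R=1$ and $\E_\omega R^2\le(1+\frac1{2n})^n<2$. It follows that $\E_\omega\min\{1,R\}=1-\frac12\E_\omega|R-1|\ge\frac12$.

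Let $D_j(\omega)$ be the part of $l_1(\hp,\p_\omega)$ contributed by the $j$-th pair. The triangle inequality gives $D_j(\omega)+D_j(\omega')\ge2\delta/d$, and therefore
\[
\E_\omega D_j(\omega)+\E_{\omega'}D_j(\omega')\ge\frac{2\delta}d\,\E_\omega\min\{1,R\}\ge\frac\delta d.
\]
Averaging over $\omega$ and summing over $j$, we find an $\omega$ with $\E_\omega\sum_jD_j(\omega)\ge\delta/2$. This proves the $l_1$ bound. The sum involves $2d$ coordinates, so the Cauchy--Schwarz inequality gives $\E_\omega[l_2^2(\hp,\p_\omega)]\ge(\delta/2)^2/(2d)$.
\end{proof}

\section{$l_2$ Loss of the Utility-Optimized Mechanisms}

The worst-case squared errors in \cite[Appendix~E]{MK} follow from the same method.

\begin{proposition}
For either mechanism, $n\,\E[l_2^2(\hp,\p)]$ equals
\[
L_2(\p)=\sum_x(\p(x)+a_x)(v_x-a_x-\p(x)).
\]
For the uRR, $L_2$ is maximized by the distributions in Theorem~\ref{thm:main}, in the same ranges of $\epsilon$, and $L_2(\p^*)=(1+sa)^2(1-1/k)$. For the uRAP, it is maximized by $\pU$ when $\epsilon\le2\ln(t/2+1)$. For both, $L_2(\pU)=sa(v_S-a)+v_N-1/t$.
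\end{proposition}

\begin{proof}
The formula for $L_2$ is the sum of the variances $\sigma^2$ from Appendix~\ref{app:main}. Each summand is concave in $\p(x)$, with slope $\gamma_x=v_x(1-2m_x(\q))$ at $\q$. As in \eqref{eq:tangent}, $\q$ is a maximizer if it is supported where $\gamma_x$ is largest. For the uRR, $v_x$ is constant, so this follows from \eqref{eq:level}. For the uRAP and $\q=\pU$, the slope is $1$ on $\XS$ and $1+a-2/t$ on $\XN$, and $a\ge2/t$ is equivalent to $\epsilon\le2\ln(t/2+1)$. The stated values follow by substitution.
\end{proof}

For the uRAP, $\epsilon^2L_2(\pU)\to4s$ as $\epsilon\to0$. This matches the order $s/(n\epsilon^2)$ that Proposition~\ref{prop:lb} gives for $s\ge2$, $\epsilon\le1$, and $n\ge s^2/\epsilon^2$.

\end{document}
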